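# Ranking in Generalized Linear Bandits from Total Rewards Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the ranking model of Shidani, Deligiannidis and Doucet. The reward at each of $L$ positions is a generalized linear function of the $d$-dimensional item shown there and of its predecessor, which enters with weight $w$. Their learner sees every position's reward. We ask what can be learned from the sum alone. For links whose derivative is bounded above and away from zero, we determine the logarithm of the minimax sample complexity up to constant factors. The complexity is polynomial for $w\in\{0,\pm1\}$, quasi-polynomial for $0<|w|<1$, and exponential for $|w|>1$. In the middle regime the minimax regret is $T\exp(-\Theta(\sqrt{\log T}))$, already when $d$ and $L$ are logarithmic in $T$. For real-analytic links such as the logistic function, we obtain regret $\tilde O(\mathrm{poly}(d,L)\sqrt T)$ for all bounded weights and all item sets. Infinite differentiability is not enough for this.

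## 1 Introduction

In a *multi-armed bandit* problem, a learner repeatedly picks an action, sees a noisy reward for it, and is compared with the best fixed action (Lattimore and Szepesvári 2020). When actions are ordered lists, learning requires a model of how items and positions contribute (Radlinski et al. 2008). Shidani et al. (2022) proposed a model in which each position has its own parameter and link function, and each item affects the reward of the next one. Their regret bound is $\tilde O(\kappa dL\sqrt T)$, counting the factor $\sqrt d$ in their confidence radius. Here $\kappa$ is the ratio of the largest to the smallest slope of the links. The bound is free of the number $K$ of items, and the neighbor weights enter only through logarithms. It relies on observing all $L$ rewards, so that each position is a separate generalized linear estimation problem (Filippi et al. 2010).

Many systems record only one number per list, such as the value of a session (Hill et al. 2017; Swaminathan et al. 2017). For this feedback, Awerbuch and Kleinberg (2008) and Amin et al. (2011) allow arbitrary local interactions, at a cost polynomial in $K$. Goyal and Sinha (2025) use item features, but apply a single link to the whole list. A sum of $L$ links is a network with one hidden layer. One unit with slope bounded above and away from zero is easy to learn (Russo and Van Roy 2013). However, Dong et al. (2021) observed that a few such units with a common input can emulate a ReLU, for which they proved an exponential lower bound. Positive results are known for polynomial rewards and for single units on the ball (Huang et al. 2021; Rajaraman et al. 2023). These results do not settle the ranking model, where the units read overlapping pairs of items from an arbitrary set.

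### 1.1 Our Contribution

We determine when total rewards suffice. Write $\Lambda=\log(1/\varepsilon)$ and

$$
H(\varepsilon)=\begin{cases}\Lambda & \text{if } w\in\{0,\pm1\},\\ \Lambda\min\{d,L,\Lambda\} & \text{if } 0<|w|<1,\\ \min\{d\Lambda,\;L(L+\Lambda)\} & \text{if } |w|>1.\end{cases}\tag{1}
$$

First, for fixed $w$ and $\kappa>1$ and all small $\varepsilon\le 1/(dL)$, finding an $\varepsilon$-optimal list takes $\exp(\Theta(H(\varepsilon)))$ rounds (Theorems 1 and 2). The upper bound does not need to know the links, and the lower bound holds even when they are known. Thus arbitrarily weak neighbor effects rule out every regret bound of the form $\mathrm{poly}(d,L)T^{1-\alpha}$. Strong effects force linear regret for an exponentially long time.

Second, this obstruction disappears for analytic links, including the logistic, probit and exponential links (Theorem 3). For them, the $\sqrt T$ rate of Shidani et al. survives with one observation per round and unknown weights, at a cost polynomial in $d$ and $L$. We know of no earlier result of either kind.

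## 2 Notation and Setting

Each item $x\in A=\{1,\dots,K\}$ has a known vector $v_x\in\mathbb R^d$. Each position $l\in[L]$ has an unknown parameter $\theta^l\in\mathbb R^d$. All these vectors have Euclidean norm at most one. The *score* of $x$ at position $l$ is $u_l(x)=\langle\theta^l,v_x\rangle$, and $u_l=0$ for $l>L$. An action is a list $a\in A^L$. As in the graph of Shidani et al., items may repeat. The mean reward is

$$
\mu(a)=\sum_{l=1}^L f^l\big(u_l(a^l)+w_l\,u_l(a^{l-1})\big),\qquad v_{a^0}=0 .
$$

In round $t$ the learner plays $a_t$ and observes only $\mu(a_t)+\sum_l\eta_t^l$. The $\eta_t^l$ are independent, centered and $1$-subgaussian. The regret is

$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Big(\max_a\mu(a)-\mu(a_t)\Big).$$

To *evaluate* a list to accuracy $\nu$, with failure probability $\delta$, we average $\lceil 2L\nu^{-2}\log(2/\delta)\rceil$ plays of it.

**Assumption 1.** For known $w\in\mathbb R$ and $\kappa>1$, and for all $l$, we have $w_l=w$ and $1/\kappa\le (f^l)'\le1$ on $[-1-|w|,1+|w|]$.

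This is the slope condition of Shidani et al., rescaled and restricted to the reachable interval. Under it, $\mathcal N(\varepsilon)$ denotes the minimax number of rounds needed to output an $\varepsilon$-optimal list with probability $2/3$. Similarly, $\mathcal R_T^*$ denotes the minimax regret. The worst case is over item sets of any size, links, parameters and noise, and the learner knows the items and links. The positive constants $c,C$ may change from line to line.

## 3 The Graph-Based Approach with Total Rewards

Fix a filler item $o$. Let $\mu_l(x,y)$ be the mean reward of the list with $x$ at position $l$, $y$ at position $l+1$, and $o$ elsewhere. Entries at positions $0$ and $L+1$ are ignored. Replacing the fillers by $a^1,a^2,\dots$ from left to right gives

$$
\mu(a)=\mu(o,\dots,o)+\sum_{l=0}^{L-1}\big[\mu_l(a^l,a^{l+1})-\mu_l(a^l,o)\big].\tag{2}
$$

So the best list is still a longest path in a layered graph, and the edge weights can be measured from total rewards (compare Amin et al. 2011). The difficulty is that each layer has $K$ vertices, and $K$ may be exponential in $d$. Both of our algorithms measure a few items and extend the results to all others using the next lemma.

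**Lemma 1.** *Let $\psi:A\to\mathbb R^p$ be known, with $\|\psi(x)\|\le1$, and let $0<\tau\le1/2$. Suppose an oracle answers each queried item with one of $N$ labels, possibly depending on earlier queries. With at most $CNp\log(1/\tau)$ queries, one can assign every item to a returned label so that the following holds.*

*If $\|q\|\le1$ and $|\langle q,\psi(x)\rangle|\le\tau$ for all queried items answered with a given label, then $|\langle q,\psi(x)\rangle|\le C\sqrt{p\tau}$ for all items assigned to that label. The constant $C$ is absolute.*

The proof, in Appendix A.1, applies the determinant argument of Abbasi-Yadkori et al. (2011) to each label separately.

## 4 Ranking Cluster Algorithm

We first describe the idea. A change of score at position $l$ can be hidden by an opposite change at position $l+1$, so scores cannot be read off directly. However, lists built from two items reveal whether those items have *similar* scores. When $|w|<1$, a difference can stay hidden only if it grows geometrically down the list. A window of logarithmic length therefore exposes it.

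For items $x,y$, write $\Delta_j=|u_j(x)-u_j(y)|$.

**Lemma 2.** *Let Assumption 1 hold and $0<\tau\le 1/2$. For each $l$ there are a set $I_l$ of at most $k$ positions and a statistic $S_l(x,y)$ such that*

$$
S_l(x,y)\le B\max_{j\in I_l}\Delta_j,\qquad \Delta_l+\Delta_{l+1}\le B\,S_l(x,y)+\tau .\tag{3}
$$

*The statistic is a known function of the mean rewards of at most $2^k+4L$ lists, and this function is $B$-Lipschitz in the maximum norm. With constants depending on $w$ and $\kappa$, the values of $k$ and $B\ge1$ are:*

| | $w\in\{0,\pm1\}$ | $0<\lvert w\rvert<1$ | $\lvert w\rvert>1$ |
|---|---|---|---|
| $k$ | $3$ | $O(\min\{L,\log(L/\tau)\})$ | $L$ |
| $B$ | $O(L)$ | $O(L)$ | $e^{O(L)}$ |

The proof is in Appendix A.2. We use the test to shrink each layer to a set $A_l$ of representatives.

**Algorithm 1: RankCluster**

1. Set $\varepsilon_1=\varepsilon/(2L(1+|w|))$, $\tau=c\,\varepsilon_1^2/d$ and $\nu=\tau/(3B)$.
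2. For each $l$, start with $A_l=\emptyset$ and run Lemma 1 with $\psi(x)=(1,v_x)/\sqrt2$. To answer a query $x$, estimate $S_l(x,y)$ to within $\nu$ for every $y\in A_l$. If some estimate is at most $2\nu$, return that $y$. Otherwise add $x$ to $A_l$ and return $x$.
3. Evaluate the terms of (2) with $a^l\in A_l$ and $a^{l+1}\in A_{l+1}$ to accuracy $\varepsilon/(8L)$.
4. Output the longest path through $A_1,\dots,A_L$.

If the minimum defining $H(\varepsilon/(dL))$ is attained by the term containing $d$, we replace Step 2 by taking each $A_l$ to be an $\varepsilon_1$-net of the item vectors.

**Theorem 1.** *Under Assumption 1, for $\varepsilon\le 1/e$, RankCluster outputs an $\varepsilon$-optimal list with probability at least $1-\delta$ after at most*

$$\exp\big(C\,H(\varepsilon/(dL))\big)\log(2/\delta)$$

*rounds, where $C$ depends only on $w$ and $\kappa$.*

The proof is in Appendix A.3. The algorithm never uses the links, and its running time is polynomial in $K$ and the bound above. For $|w|\ne1$, the proof also covers unknown, position-dependent weights with $|w_l|\le|w|$.

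## 5 Lower Bounds

**Theorem 2.** *For every $w\in\mathbb R$ and $\kappa>1$ there are $c,\varepsilon_0>0$ such that $\log\mathcal N(\varepsilon)\ge c\,H(\varepsilon)$ for all $d,L\ge1$ and all $\varepsilon\le\varepsilon_0$.*

For $\varepsilon\le1/(dL)$ we have $H(\varepsilon/(dL))\le4H(\varepsilon)$, so Theorems 1 and 2 match.

As in the lower bounds of Du et al. (2020) and Dong et al. (2021), we hide one good item among many. The work lies in hiding it when every link is strictly increasing. Each position compares one block of an item's coordinates with the same block of a secret item. The outcomes accumulate in the scores as we move up the list, while their effects on the total reward cancel exactly. The first position pays a bonus only if every block matches. Position $l$ can hide of order $\log(|w|^l/\varepsilon)$ bits as long as this quantity is positive, which explains (1).

**Corollary 1.** *With constants depending only on $w$ and $\kappa$, the following hold.*

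*(a) If $0<|w|<1$, $T\ge T_0$ and $\min\{d,L\}\ge\sqrt{\log T}$, then*

$$Te^{-C\sqrt{\log T}}\le\mathcal R_T^*\le CdL^2\,Te^{-c\sqrt{\log T}}.$$

*(b) If $|w|>1$, $d\ge4$ and $L\ge3$, then $\mathcal R_T^*\ge cT$ for all $T\le\exp(c\min\{d,L^2\})$.*

*(c) If $w\notin\{0,\pm1\}$, there is a single $C^\infty$ link $f$ with $1/\kappa\le f'\le1$ and the following property. When $f$ is used at every position, no bound of the form $(2dL)^CT^{1-1/C}$ holds for the minimax regret.*

Both results are proved in Appendix B. The lower bounds remain valid when repetitions are forbidden: give every item $L$ copies.

## 6 Ranking Algorithm for Analytic Links

An item $x$ at position $l$ acts on the reward only through the pair

$$z(x)=\big(u_l(x),\;w_{l+1}u_{l+1}(x)\big).$$

We measure two differences of total rewards, which together we call a *probe*. For analytic links, a suitable probe determines $z(x)$ up to a bounded number of possibilities. We do not need to know which possibility is correct, because on a finite set any function agrees with a polynomial. Weierstrass division makes this interpolation accurate to any fixed order. Coarse measurements therefore yield very accurate linear features.

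**Algorithm 2: RankLift** (parameters and probes are specified in Appendix C)

1. Restrict $A$ to a $1/T$-net of the item vectors.
2. For each position and each candidate probe, run Lemma 1 with the rounded probe value as the label. This gives an estimate $\hat\gamma(x)\in\mathbb R^2$ for every item.
3. Let $\Phi_l$ be spanned, over all probes at position $l$, by products of bounded-degree monomials in $v_x$ with piecewise polynomials in $\hat\gamma(x)$.
4. Run phased elimination (Lattimore et al. 2020) on lists, with features from $\Phi_1$ and from $\Phi_{l-1}\otimes\Phi_l$ for $2\le l\le L$.

**Assumption 2.** The links are known and belong to a fixed finite set $\mathcal F$ of real-analytic, non-affine functions on $\mathbb R$. The weights are unknown, with $|w_l|\le W$ for a known $W\ge1$.

**Theorem 3.** *Under Assumption 2, for every item set and every $T\ge3$, RankLift satisfies*

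$$\mathcal R_T\le(2dL)^C\sqrt T\,\log^4T,$$

*where $C$ depends only on $\mathcal F$ and $W$.*

The links need not be monotone. If instead all links are affine, the problem is a linear bandit. Corollary 1(c) shows that "analytic" cannot be weakened to "$C^\infty$".

## 7 Conclusion

When only total rewards are observed, the neighbor weight determines whether ranking has polynomial, quasi-polynomial or exponential sample complexity. Analytic links restore the $\sqrt T$ rate for all weights. Some questions remain. Our algorithms play lists with repeated items. The exponent in Theorem 3 comes from compactness and is not explicit, and we make no running-time claim for RankLift. The exact thresholds for longer windows of neighbors are open.

## References

- Abbasi-Yadkori, Y., Pál, D., Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Amin, K., Kearns, M., Syed, U. (2011). Graphical models for bandit problems. *UAI*.
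- Awerbuch, B., Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74.
- Dong, K., Yang, J., Ma, T. (2021). Provable model-based nonlinear bandit and reinforcement learning: shelve optimism, embrace virtual curvature. *NeurIPS*.
- Du, S., Kakade, S., Wang, R., Yang, L. (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.
- Filippi, S., Cappé, O., Garivier, A., Szepesvári, C. (2010). Parametric bandits: the generalized linear case. *NeurIPS*.
- Goyal, T., Sinha, G. (2025). Efficient algorithms for logistic contextual slate bandits with bandit feedback. arXiv:2506.13163.
- Hill, D., et al. (2017). An efficient bandit algorithm for realtime multivariate optimization. *KDD*.
- Huang, B., et al. (2021). Optimal gradient-based algorithms for non-concave bandit optimization. *NeurIPS*.
- Krantz, S., Parks, H. (2002). *A Primer of Real Analytic Functions*, 2nd ed. Birkhäuser.
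- Lattimore, T., Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Lattimore, T., Szepesvári, C., Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- Malgrange, B. (1966). *Ideals of Differentiable Functions*. Oxford University Press.
- Radlinski, F., Kleinberg, R., Joachims, T. (2008). Learning diverse rankings with multi-armed bandits. *ICML*.
- Rajaraman, N., Han, Y., Jiao, J., Ramchandran, K. (2023). Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025.
- Russo, D., Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- Shidani, A., Deligiannidis, G., Doucet, A. (2022). Ranking in generalized linear bandits. arXiv:2207.00109.
- Swaminathan, A., et al. (2017). Off-policy evaluation for slate recommendation. *NeurIPS*.
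- Widman, K.-O. (1971). Hölder continuity of solutions of elliptic systems. *Manuscripta Math.* 5.

## A RankCluster Proofs

Auxiliary notation is local to each appendix.

### A.1 Proof of Lemma 1

For each label $i$ returned so far, keep the matrix $V_i=\tau^2I+\sum\psi(x)\psi(x)^\top$, summing over the queries answered with $i$. While some item has $\|\psi(x)\|_{V_i^{-1}}>1$ for all returned labels $i$, query that item.

Every answer $i$ after the first at least doubles $\det V_i$. After $j$ such answers, the trace bound on the determinant gives

$$2^{j-1}\le\big(1+j/(p\tau^2)\big)^p .$$

Hence $j\le Cp\log(1/\tau)$, which bounds the number of queries.

At the end, assign each $x$ to a label $i$ with $\|\psi(x)\|_{V_i^{-1}}\le1$. For $q$ as in the statement, Cauchy–Schwarz gives

$$|\langle q,\psi(x)\rangle|\le\|q\|_{V_i}\le\tau\sqrt{1+j}\le C\sqrt{p\tau}.\qquad∎$$

### A.2 Proof of Lemma 2

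For a set $I$ of positions, consider the lists with $x$ or $y$ at each position of $I$ and $o$ elsewhere. Let $\operatorname{osc}_I$ be the difference between their largest and smallest mean rewards.

**Case $|w|<1$.** Put

$$\rho=\frac{\kappa|w|}{\kappa|w|+1-|w|}<1,$$

and let $r\ge1$ be the least integer with $2L\rho^r\le\tau$. Take $I=[l,l+r]\cap[L]$, $S_l=\operatorname{osc}_I$ and $I_l=[l,l+r+1]\cap[L]$. The links are $1$-Lipschitz, so $S_l\le2L\max_{j\in I_l}\Delta_j$.

For $m\in I$, compare two of these lists. At each $j\in[l,m]$, the first shows the item with the larger score $u_j$ and the second shows the other item. They agree elsewhere. For $j\in[l,m]$, the argument of $f^j$ is larger in the first list by at least $(1-|w|)\Delta_j$. The arguments of $f^{m+1}$ differ by at most $|w|\Delta_{m+1}$, and all other arguments agree. With $E_m=\sum_{j=l}^m\Delta_j$, this gives

$$\frac{1-|w|}{\kappa}E_m\le S_l+|w|\,(E_{m+1}-E_m).$$

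Adding $|w|E_m$ to both sides, as in the hole-filling argument of Widman (1971), yields

$$E_m\le\rho E_{m+1}+\kappa S_l .$$

For $L<m\le l+r$ this is the same inequality as for $m=L$. Iterating over $m=l+1,\dots,l+r$ and using $E_{l+r+1}\le 2L$, we get

$$\Delta_l+\Delta_{l+1}\le\frac{\kappa S_l}{1-\rho}+\tau .$$

For $w=0$ we have $r=1$.

**Case $|w|>1$.** Take $I_l=[l,L]$ and $S_l=\operatorname{osc}_{I_l}$. Then $S_l\le(1+|w|)L\max_{j\in I_l}\Delta_j$. Changing only position $j\in I_l$ shows that $\Delta_j/\kappa-|w|\Delta_{j+1}\le S_l$. Backward induction from $\Delta_{L+1}=0$ gives $\Delta_j\le\kappa L(\kappa|w|)^LS_l$.

**Case $w=\pm1$.** Let $h_j(x,y)$ be the mean reward at position $j$ when it shows $y$ after $x$. For $j=1$ it does not depend on $x$. Define

$$
\begin{aligned}
P_j&=\tfrac12\big[h_j(x,x)-h_j(x,y)+h_j(y,x)-h_j(y,y)\big],\\
Q_j&=\tfrac12\big[h_j(x,x)-h_j(y,x)+h_j(x,y)-h_j(y,y)\big],
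\end{aligned}
$$

and $P_{L+1}=Q_{L+1}=0$. Since $P_j$ averages two increments of $f^j$ over the step $u_j(x)-u_j(y)$, we have $\Delta_j/\kappa\le|P_j|\le\Delta_j$.

Let $j\ge2$. If $w=1$ then $h_j(x,y)=h_j(y,x)$, and if $w=-1$ then $h_j(x,x)=h_j(y,y)$. In both cases $Q_j=wP_j$.

Now write lists by their entries at positions $j-1,j,j+1$, with $o$ elsewhere. Then

$$D_j:=\tfrac12\big[\mu(xxx)-\mu(xyx)+\mu(yxy)-\mu(yyy)\big]=P_j+Q_{j+1}.$$

Therefore $P_j=\sum_{i=j}^L(-w)^{i-j}D_i$. Take $S_l=\max\{|P_l|,|P_{l+1}|\}$, $I_l=\{l,l+1\}\cap[L]$ and $B=2\kappa L$. ∎

### A.3 Proof of Theorem 1

Suppose first that all evaluations are accurate. In Step 2, accuracy $\nu/B$ suffices.

Any two representatives in $A_l$ have $S_l>\nu$. By (3), their score vectors $(u_j)_{j\in I_l}$ are $\nu/B$-separated in the maximum norm. Hence

$$|A_l|\le N:=(1+6B^2/\tau)^k .$$

A query $x$ answered with $y$ has $S_l(x,y)\le3\nu$, so $\Delta_l+\Delta_{l+1}\le2\tau$. For $j\in\{l,l+1\}$, apply Lemma 1 with $q=(-u_j(y),\theta^j)/\sqrt2$. Every item $x$ assigned to $y$ then satisfies

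$$|u_j(x)-u_j(y)|\le C\sqrt{d\tau}\le\varepsilon_1 .$$

An $\varepsilon_1$-net has the same property, with $N=(1+2/\varepsilon_1)^d$.

Replacing the items of an optimal list by their representatives loses at most $L(1+|w|)\varepsilon_1=\varepsilon/2$. Step 3 estimates the sum in (2) to within $\varepsilon/4$ for every path. The output is therefore $\varepsilon$-optimal.

The number of evaluations and their inverse accuracies are polynomial in $N,d,L,1/\varepsilon$. By the table in Lemma 2 and the rule for choosing the net, $\log N\le CH(\varepsilon/(dL))$. Stop the algorithm if it exceeds this evaluation budget, and divide $\delta$ equally among the evaluations. ∎

## B Lower Bound Proofs

Put $\sigma=(\kappa+1)/(2\kappa)$ and $\vartheta=(\kappa-1)/(\kappa+1)$. A link $f(z)=\sigma(z+g(z))$ satisfies Assumption 1 whenever $|g'|\le\vartheta$. All noise variables in this appendix are standard Gaussian. We need two lemmas, the first of which is standard.

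**Lemma 3.** *Let $K\ge4$ and $0<\xi\le1/4$. Suppose that instances indexed by $y\in A$ have mean rewards*

$$\mu^y(a)=\mu^0(a)+\xi\,\mathbf 1\{a^1=y\},\tag{4}$$

*where $\mu^0$ depends on neither $y$ nor $a^1$. For $T\le K$, every policy has regret at least $\xi T/2$ on some instance. Also, on some instance its output is suboptimal by at least $\xi$ with probability at least $1/2$.*

*Proof.* Let $T_y$ count the rounds with $a^1=y$. Let $X_y$ be either $T_y/T$ or the indicator that the output starts with $y$. In both cases $\sum_yX_y=1$. The divergence from the law under $\mu^0$ to the law under $\mu^y$ is at most $\xi^2\mathbb E_0T_y/2$. Pinsker's and Jensen's inequalities give

$$\frac1K\sum_y\mathbb E_yX_y\le\frac1K+\sqrt{\frac{\xi^2T}{4K}}<\frac12 .$$

Finally, every list with $a^1\ne y$ is suboptimal for $\mu^y$ by at least $\xi$. ∎

**Lemma 4.** *Fix $w\notin\{0,\pm1\}$ and $\kappa>1$. There are $\lambda_0\in(0,1)$ and $n_0\ge16$ with the following property. Take integers $n\ge n_0$, $3\le k\le L$ and $m_3,\dots,m_k\ge1$, and positive numbers $\lambda,\beta,\xi$, such that*

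$$n^{m_l}\le n^2|w|^{(l-1)/12},\qquad D:=\sum_lm_l\le\frac{d-1}3,$$

$$\lambda\le\lambda_0,\qquad\beta\le\lambda n^{-25},\qquad\xi\le\beta n^{-3}.$$

*Then (4) holds for a family of instances sharing one set of $K\ge n^{D/2}$ items and one link $\sigma(z+g(z))$, used at every position. The function $g$ is $C^\infty$ and $|g'|\le\vartheta$. Its support and all arguments of the link lie in $(\lambda,2\lambda)$. If all $m_l=1$, then for every $j$,*

$$\|g\|_{C^j}\le C_{j,k,\lambda,w,\kappa}\big(\beta n^{6j}+\xi(n^2/\beta)^j\big).\tag{5}$$

*Proof.* Call positions $3,\dots,k$ *active*. Constants depend only on $w$ and $\kappa$.

**Items.** Let $A\subset[n]^D$ be a maximal set with pairwise Hamming distances at least $D/4$. A Hamming ball of radius $D/4$ has at most $2^Dn^{D/4}$ points, so $K\ge n^{D/2}$. Split each item into blocks $x^{(l)}\in[n]^{m_l}$, one for each active position. Set

$$\phi_l(x,y)=\frac{\|x^{(l)}-y^{(l)}\|^2}{Dn^2},\qquad \Psi_l=\sum_{j\ge l}\phi_j,\qquad\beta_l=\beta(-w)^{1-l},$$

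with $\phi_l=0$ at inactive positions. Then $0\le\Psi_l\le1$ and $\Psi_1(y,y)=0$. For $x\ne y$ we have $\Psi_1(x,y)\ge1/(4n^2)$.

**Separated points.** Reserve for position $l$ the interval

$$J_l=\Big(\lambda+\frac\lambda{l+1},\;\lambda+\frac\lambda l\Big).$$

These intervals are disjoint. Let $p_l$ be the midpoint of $J_l$, and note that its half-length is at least $\lambda/(4l^2)$. For active $l$ put

$$r_l=\frac{\lambda}{16(1+|w|)l^2},\qquad \omega=\min\{1,|1-|w||\},\qquad s_l=\omega r_ln^{-6m_l}.$$

For maps $\alpha_l,\gamma_l:[n]^{m_l}\to[0,r_l]$, consider the points

$$P_l(e,i,i')=p_l+\alpha_l(i)+w\alpha_l(i')+(1+w)\gamma_l(e).$$

They lie within $\lambda/(8l^2)$ of $p_l$. We claim that the maps can be chosen so that points with different pairs $(e,i)$ are at least $s_l$ apart.

Choose all values independently and uniformly, and consider the difference of two such points. If their $e$ differ, some value of $\gamma_l$ has coefficient $1+w$. Otherwise their $i$ differ, and some value of $\alpha_l$ has coefficient $1$, $1+w$ or $1-w$. So the points are closer than $s_l$ with probability at most $2s_l/(\omega r_l)=2n^{-6m_l}$. There are fewer than $n^{6m_l}/2$ pairs, which proves the claim.

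For active $l$ we also have

$$\frac{|\beta_l|}{s_l}\le C\frac\beta\lambda\,n^{12}\,l^2|w|^{-(l-1)/2}\le C\frac\beta\lambda\,n^{24}\le\frac Cn .\tag{6}$$

For $|w|>1$, the middle step holds because $l^2|w|^{-(l-1)/2}$ is bounded. For $|w|<1$, it holds because $l^2|w|^{(l-1)/2}$ is bounded and $m_l\ge1$ forces $|w|^{-(l-1)}\le n^{12}$.

**Scores.** Write $\alpha_l(x)=\alpha_l(x^{(l)})$ and $\gamma_l(y)=\gamma_l(y^{(l)})$. At inactive positions set both to zero, except that $\gamma_2(y)=-\sum_{l=3}^k\gamma_l(y)$. Let $b_1=p_1$, and $b_l=p_l/(1+w)$ for $l\ge2$. Instance $y$ has scores

$$u_l(x)=b_l+\alpha_l(x)+\gamma_l(y)+\beta_l\Psi_l(x,y).$$

These are linear in the vector

$$v_x=\frac12\left(1,\ \Big(\frac{x_i}{n\sqrt D}\Big)_{i\le D},\ \Big(\frac{x_i^2}{n^2\sqrt D}\Big)_{i\le D},\ \Big(\frac{\alpha_l(x)}{l\,r_l}\Big)_{3\le l\le k}\right),$$

which has norm at most one and dimension at most $3D+1$. For large $n_0$ we have $|\beta_l|\le\lambda$ when $l\le k$, and $\Psi_l=0$ when $l>k$. Expanding the squares in $\Psi_l$ then gives $\|\theta^l\|\le C\lambda$. This is at most one for small $\lambda_0$.

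Let $z_l$ be the argument of the link at position $l$. Since $w\beta_{l+1}=-\beta_l$ and $\sum_{l\ge2}\gamma_l(y)=0$,

$$\sum_{l=1}^Lz_l=\sum_{l=1}^Lp_l+\sum_{l=3}^k\big[\alpha_l(a^l)+w\alpha_l(a^{l-1})\big]+\sum_{l=3}^k\beta_l\phi_l(a^l,y).\tag{7}$$

The first two sums on the right depend on neither $y$ nor $a^1$. We choose $g$ to cancel the third.

**The link.** For active $l$, the argument $z_l$ lies within $(1+|w|)|\beta_l|$ of

$$P_l\big(y^{(l)},(a^l)^{(l)},(a^{l-1})^{(l)}\big).$$

By (6), this distance is at most $s_l/4$ for large $n_0$. Consider the step function that equals $-\beta_l\|i-e\|^2/(Dn^2)$ within distance $3s_l/8$ of each $P_l(e,i,i')$ and is zero elsewhere. It is well defined by the separation. On $J_l$, let $g$ be its convolution with a smooth mollifier of radius $s_l/8$. Then

$$g(z_l)=-\beta_l\phi_l(a^l,y),\qquad |g^{(j)}|\le C_j|\beta_l|s_l^{-j}\ \text{ on }J_l .$$

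At position $1$ we have $z_1=p_1+\beta\Psi_1(a^1,y)\in J_1$. On $J_1$, let $g$ be a smooth bump with $g(p_1)=\xi/\sigma$ that vanishes at distance $\beta/(4n^2)$ and beyond. Then

$$\sigma g(z_1)=\xi\,\mathbf 1\{a^1=y\},\qquad|g^{(j)}|\le C_j\xi(n^2/\beta)^j\ \text{ on }J_1 .$$

Set $g=0$ elsewhere. For large $n_0$,

$$|z_2-p_2|\le\lambda/32+(1+|w|)|\beta_2|<\lambda/12 ,$$

so $z_2\in J_2$. For $l>k$ we have $z_l=p_l$. Hence $g$ vanishes at all remaining arguments.

Adding $\sum_lg(z_l)$ to (7) and multiplying by $\sigma$ gives (4). The derivative bounds give (5). Together with (6), they also give $|g'|\le C/n\le\vartheta$. ∎

### B.1 Proof of Theorem 2

If $w\in\{0,\pm1\}$, $d\le3$ or $L\le2$, then $H(\varepsilon)\le C\Lambda$. Take two items $\pm e_1$, identity links, $\theta^1=\pm\varepsilon e_1$ and all other parameters zero. Finding the sign requires $c/\varepsilon^2$ rounds, which proves the claim in these cases.

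Otherwise, apply Lemma 4 with

$$n=\lfloor\varepsilon^{-1/29}\rfloor,\qquad\lambda=\lambda_0,\qquad\beta=\lambda_0n^{-25},\qquad\xi=\lambda_0n^{-28}.$$

For small $\varepsilon_0$ we have $n\ge n_0$ and $\xi>\varepsilon$. Position $l\ge3$ can hold up to

$$m_l^*=\max\Big\{0,\Big\lfloor2+\frac{(l-1)\log|w|}{12\log n}\Big\rfloor\Big\}$$

coordinates. Filling positions in order, we reach $D=\min\{\lfloor(d-1)/3\rfloor,\ \sum_{l=3}^Lm_l^*\}$.

If $|w|<1$, then $m_l^*\ge1$ whenever $l-1\le12\log n/\log(1/|w|)$. Thus $\sum_lm_l^*\ge c\min\{L,\Lambda\}$.

If $|w|>1$, then $m_l^*\log n\ge\log n+(l-1)\log|w|/12$. Thus $\log n\sum_lm_l^*\ge cL(L+\Lambda)$.

In both cases $\log K\ge\frac D2\log n\ge cH(\varepsilon)$, and Lemma 3 gives $\mathcal N(\varepsilon)>K$. ∎

For $w\notin\{0,\pm1\}$, $d\ge4$, $L\ge3$ and $\varepsilon\le\varepsilon_0$, Lemma 3 also gives

$$\mathcal R_T^*\ge\varepsilon T/2\quad\text{for all }T\le e^{cH(\varepsilon)}.\tag{8}$$

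### B.2 Proof of Corollary 1

(a) For the lower bound, take $\varepsilon=e^{-C\sqrt{\log T}}$ in (8) with $C$ large. For the upper bound, run RankCluster with $\delta=1/T$ and $\varepsilon=dLe^{-c\sqrt{\log T}}$, then play its output. For small $c$, exploration lasts at most $\sqrt T\log(2T)$ rounds, each costing at most $4L$. If $\varepsilon>1/e$, the claim follows from the trivial bound $4LT$.

(b) Take $\varepsilon=\varepsilon_0$ in (8).

(c) For each $j\ge2$, apply Lemma 4 with all $m_l=1$ and

$$D=116j^3,\quad d=3D+1,\quad k=L=D+2,\quad\lambda=2^{-j}\lambda_0,\quad\beta=n^{-26j},\quad\xi=n^{-29j^2}.$$

Its hypotheses hold for large $n$. Call the resulting function $g_j$. By (5), $\|g_j\|_{C^j}\le2^{-j}$ for large $n$. At $T=n^{D/2}$, Lemma 3 gives regret at least

$$\xi T/2=T^{1-1/(2j)}/2>(2dL)^jT^{1-1/j},$$

again for large $n$. Fix such an $n$ for each $j$.

The intervals $(2^{-j}\lambda_0,2^{1-j}\lambda_0)$ are disjoint. Hence $g=\sum_jg_j$ is $C^\infty$, satisfies $|g'|\le\vartheta$, and agrees with $g_j$ at every argument occurring in the $j$th family. Take $f(z)=\sigma(z+g(z))$. ∎

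## C RankLift Proofs

We use three known results.

**Weierstrass preparation and division** (see Krantz and Parks 2002). Let $G(\lambda,t)$ be a real-analytic germ at $(\lambda_0,t_0)$, and let $G(\lambda_0,\cdot)$ vanish to finite order $e$ at $t_0$. Then $G$ is a nonvanishing germ times a monic polynomial in $t$ of degree $e$. Moreover, every analytic germ is a multiple of $G$ plus a polynomial in $t$ of degree less than $e$. Both polynomials have coefficients analytic in $\lambda$.

**Barycentric spanners** (Awerbuch and Kleinberg 2008). Let $\Phi$ be a $D$-dimensional space of functions on $A$. There are items $y_1,\dots,y_D$ and functions $\phi_i\in\Phi$ with $|\phi_i|\le1$ such that $\phi=\sum_i\phi(y_i)\phi_i$ for all $\phi\in\Phi$.

**Misspecified linear bandits** (Lattimore et al. 2020, Proposition 5.1). Consider $k$ actions with independent $1$-subgaussian noise. Suppose their means have range at most one and lie uniformly within $\epsilon$ of a known $D$-dimensional space. Then phased elimination has regret $O\big(\sqrt{DT\log(Tk)}+\epsilon T\sqrt D\log T\big)$.

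### C.1 From Probes to Features

Let $Z=[-1,1]\times[-W,W]$, with points $z=(s,t)$. A *probe family* is an analytic map

$$\Gamma(\omega,s,t)=\big(\Gamma_0(\omega,s,t),\ \Gamma_1(\omega,t)\big)$$

on a Euclidean space, together with a compact set $\Omega$ of parameters. We require that $\Gamma_1(\omega,\cdot)$ and $\Gamma_0(\omega,\cdot,t)$ are nonconstant for all $\omega\in\Omega$ and all $t$.

Fix a probe family and a closed square $\mathcal B$ containing all points within maximum distance $2$ of $\Gamma(\Omega\times Z)$. Also fix an analytic function $F(\xi,z)$, to be used for $|\xi|\le W$. Constants in this subsection depend only on these data, and on $M$ in Lemma 6.

**Lemma 5.** *There are $m$ and $C$ such that, for all $\omega\in\Omega$, $\gamma\in\mathcal B$ and $0<\nu\le1$, the set*

$$\{z\in Z:\|\Gamma(\omega,z)-\gamma\|_\infty\le2\nu\}$$

*is covered by at most $m$ discs of radius $C\nu^{1/m}$ with centers in the set.*

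*Proof.* First consider a scalar analytic function $G(\lambda,t)$, with $\lambda$ in a compact set, $t$ in a compact interval, and no $G(\lambda,\cdot)$ identically zero. By Weierstrass preparation, $|G|$ is locally at least a constant times the modulus of a monic polynomial in $t$. A monic polynomial of degree $e\ge1$ has modulus at most $\nu$ only within distance $\nu^{1/e}$ of a root. By compactness, each set $\{t:|G(\lambda,t)|\le\nu\}$ is therefore covered by boundedly many intervals of length $C\nu^c$.

Applied to $\Gamma_1-\gamma_1$, this puts $t$ within $C\nu^c$ of one of boundedly many points $t_i\in[-W,W]$. Then $|\Gamma_0(\omega,s,t_i)-\gamma_0|\le C\nu^c$. Apply the scalar statement again in $s$, with $(\omega,t_i,\gamma_0)$ as the parameter. Finally, discard discs that miss the set, and move the other centers into it by doubling the radii. ∎

**Lemma 6.** *For every integer $M\ge1$ there are $e$, $C$ and a finite partition of $\mathcal B$ with the following property. For every $\omega\in\Omega$, $|\xi|\le W$, $J\ge1$ and every cell, there is a polynomial $P(\gamma,z)$, of degree at most $J$ in $\gamma$ and at most $e$ in $z$, such that*

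$$|F(\xi,z)-P(\gamma,z)|\le C\big(\|\Gamma(\omega,z)-\gamma\|^M+2^{-J}\big)$$

*for all $z\in Z$ and all $\gamma$ in the cell.*

*Proof.* We use the module form of the preparation argument, as in Malgrange (1966). Write $\lambda=(\omega,\xi,\gamma)$ and $G(\lambda,z)=\Gamma(\omega,z)-\gamma$, with components $G_0,G_1$. Fix $\lambda_0$ in the compact parameter set. The map $G(\lambda_0,\cdot)$ has finitely many zeros $z_1,\dots,z_r$ in $Z$. Indeed, $G_1$ allows finitely many values of $t$, and for each of them $G_0$ allows finitely many values of $s$.

Let $\mathcal O$ be the local ring of analytic germs at $\lambda_0$, with maximal ideal $\mathfrak m$. Let $R_i$ be the ring of analytic germs at $(\lambda_0,z_i)$ modulo $(G_0^M,G_1^M)$. Given a germ, divide it by $G_0^M$ in the variable $s$. Then divide each coefficient of the remainder by $G_1^M$ in the variable $t$. This shows that $R=\bigoplus_iR_i$ is a finitely generated $\mathcal O$-module.

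Each $R_i/\mathfrak mR_i$ is thus a finite-dimensional quotient of the local ring of germs at $z_i$. Its maximal ideal is nilpotent, so the class of a germ is determined by a Taylor jet of fixed order. Polynomials in $z$ of some bounded degree $e$ realize arbitrary jets of these orders at $z_1,\dots,z_r$ simultaneously. Hence the monomials of degree at most $e$ span $R/\mathfrak mR$. By Nakayama's lemma, they generate $R$.

Applying this to the class of $F$ gives a single polynomial

$$P^*(\lambda,z)=\sum_{|\alpha|\le e}c_\alpha(\lambda)z^\alpha,\qquad c_\alpha\in\mathcal O,$$

with $F-P^*\in(G_0^M,G_1^M)$ at every $(\lambda_0,z_i)$. If $r=0$, take $P^*=0$. So $|F-P^*|\le C\|G\|^M$ near these points. On the rest of $Z$, the norm $\|G\|$ is bounded below for $\lambda$ near $\lambda_0$. The same inequality therefore holds on $U\times Z$ for some neighborhood $U$ of $\lambda_0$. Shrink $U$ so that the degree-$J$ Taylor polynomials of the $c_\alpha$ have error at most $C2^{-J}$ on $U$, for every $J$.

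Finitely many such neighborhoods cover the parameter set. Partition $\mathcal B$ into cells of diameter less than a Lebesgue number of this cover. Each set $\{(\omega,\xi)\}\times\text{cell}$ then lies in one $U$. Replacing the $c_\alpha$ by their Taylor polynomials gives $P$. ∎

**Lemma 7.** *Let $\nu=T^{-1/13}$. Suppose $z(x)=(\langle\theta,v_x\rangle,\langle\theta',v_x\rangle)$, where $\|\theta\|\le1$ and $\|\theta'\|\le W$. Suppose an oracle returns $\Gamma(\omega,z(x))$ to within $\nu$ in each coordinate. The parameters $\theta,\theta'$ and $\omega\in\Omega$ are unknown.*

*With at most $(2d)^C\nu^{-2}\log T$ queries, one can construct a space of functions on $A$, of dimension at most $(2d)^C\log^2T$, that approximates every $x\mapsto F(\xi,z(x))$ uniformly to within $(2d)^C/T$. The bounds on queries and dimension hold even if the oracle is wrong.*

*Proof.* Label each query by the point of $\mathcal B\cap\nu\mathbb Z^2$ nearest to the answer. There are at most $C\nu^{-2}$ labels. With $m$ from Lemma 5, run Lemma 1 with

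$$\psi(x)=\big((1,v_x)/\sqrt2\big)^{\otimes2m},\qquad\tau=\nu^{2/m}/2 .$$

Let $\hat\gamma(x)$ be the label assigned to $x$.

Fix a returned label $\gamma$. Let $z_1,\dots,z_m$ be the centers from Lemma 5, repeated if necessary, and put

$$Q(z)=\prod_{i=1}^m\|z-z_i\|^2 .$$

Queries labeled $\gamma$ have $Q(z(x))\le C\nu^{2/m}$. Also, $Q(z(x))$ is a sum of $2^m$ products of $2m$ affine forms in $v_x$, each of bounded norm. So $Q(z(x))=\langle q,\psi(x)\rangle$ with $\|q\|\le C$.

After rescaling $q$, Lemma 1 gives $Q(z(x))\le C(d+1)^m\nu^{1/m}$ for every item assigned to $\gamma$. Such an item has $z(x)$ within $C\sqrt d\,\nu^{1/(2m^2)}$ of some $z_i$. Since $\Gamma$ is Lipschitz in $z$, uniformly on $\Omega$,

$$\|\Gamma(\omega,z(x))-\hat\gamma(x)\|\le C\sqrt d\,\nu^{1/(2m^2)}\quad\text{for all }x\in A .$$

Now apply Lemma 6 with $M=26m^2$ and $J=\lceil\log_2T\rceil$, at $\gamma=\hat\gamma(x)$. The error is at most $(2d)^C/T$. The approximant lies in the span of the known functions

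$$\mathbf 1\{\hat\gamma(x)\in\text{cell}\}\;\hat\gamma(x)^{\alpha'}\,v_x^{\alpha},\qquad|\alpha'|\le J,\quad|\alpha|\le e .$$

There are at most $(2d)^C\log^2T$ of them. ∎

### C.2 Proof of Theorem 3

Constants now depend only on $\mathcal F$ and $W$. Step 1 of the algorithm costs at most $CL$ in total regret and ensures $K\le(3T)^d$. Put $\nu=T^{-1/13}$.

**The probes.** Fix $l$, and write $f=f^l$ and $g=f^{l+1}$. For $l=L$, take $g=f$ and $w_{L+1}=0$. Put

$$z(x)=(s,t)=\big(u_l(x),\,w_{l+1}u_{l+1}(x)\big),\qquad\beta=u_{l+1}(o),\qquad h(y)=u_{l+1}(y)-\beta .$$

Let $\alpha=w_lu_l(o)$, or $\alpha=0$ if $l=1$.

Let $\Pi$ be the set of periods of $g'$ in $[-2,2]$, including $0$. It is finite because $g'$ is continuous and nonconstant. For the logistic link, $\Pi=\{0\}$. Define

$$p(h)=\prod_{\pi\in\Pi}(h-\pi),\qquad E(h,r)=\frac{g(r+h)-g(r)-g(h)+g(0)}{p(h)} .$$

The numerator vanishes on each line $h=\pi$, so $E$ is analytic on $\mathbb R^2$. Moreover, $E(h,\cdot)$ is nonconstant for every $h\in[-2,2]$. Its derivative is $(g'(r+h)-g'(r))/p(h)$ for $h\notin\Pi$, and $g''(r+h)/p'(h)$ for $h\in\Pi$. Neither vanishes identically.

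The learner can measure

$$
\begin{aligned}
U(x)&=\mu_l(x,o)-\mu_l(o,o)=f(s+\alpha)+g(t+\beta)-c_0,\\
V_y(x)&=\mu_l(x,y)-\mu_l(x,o)-\mu_l(o,y)+\mu_l(o,o)=p(h(y))\big[E(h(y),t+\beta)-c_1\big].
\end{aligned}
$$

Here $c_0$ and $c_1$ are bounded and do not depend on $x$. The second identity holds because only the reward at position $l+1$ depends on both $x$ and $y$.

Let $Y$ be a barycentric spanner for the polynomials in $v_x$ of degree at most $|\Pi|$. Then $|Y|\le(d+1)^{|\Pi|}$. Put

$$\zeta=\frac{\nu}{W^{|\Pi|}|Y|},\qquad\Gamma_0=f(s+\alpha)+g(t+\beta)-c_0 .$$

There are two cases.

1. *Some $y\in Y$ has $|p(h(y))|\ge\zeta$.* Then $p(h(y))=\chi b$, where $1\le|\chi|\le2$ and $b\in[\zeta/2,4^{|\Pi|}]$ is a power of two. The pair $(U(x),V_y(x)/b)$ equals $\Gamma(\omega,z(x))$ for the probe family with
$$\Gamma_1=\chi\,[E(h,t+\beta)-c_1],\qquad\omega=(\alpha,\beta,h,\chi,c_0,c_1).$$

2. *No such $y$ exists.* The spanner property gives $|p(h(x))|\le|Y|\zeta$ for all $x\in A$. Use the probe family with
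$$\Gamma_1=\prod_{\pi\in\Pi}\big(t-w_{l+1}(\beta+\pi)\big),\qquad\omega=(\alpha,\beta,w_{l+1},c_0).$$
At $z(x)$ we have $|\Gamma_1|=|w_{l+1}|^{|\Pi|}\,|p(h(x))|\le\nu$. So $(U(x),0)$ is a valid oracle answer.

In both cases $\omega$ lies in a compact set determined by $f$, $g$ and $W$. The learner does not know which case holds, nor $y$ or $b$. It therefore runs Lemma 7 for all $O(|Y|\log(dT))$ candidates, with both $F=f(s+\xi)$ and $F=g(t+\xi)$. It evaluates each list to accuracy $\nu\zeta/8$, with total failure probability $1/T$.

Let $\Phi_l$ be the sum of the resulting spaces. Its dimension is at most $D=(2d)^C\log^3T$. When all evaluations are accurate, one candidate is valid. Then, for all $|\xi|\le W$, the space $\Phi_l$ approximates

$$x\mapsto f^l(u_l(x)+\xi)\qquad\text{and}\qquad x\mapsto f^{l+1}(w_{l+1}u_{l+1}(x)+\xi)\tag{9}$$

to within $\epsilon=(2d)^C/T$. Over all positions, this exploration takes at most

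$$(2dL)^C\nu^{-6}\log^3T=(2dL)^CT^{6/13}\log^3T$$

rounds, each costing at most $CL$. If it does not finish within $T$ rounds, the theorem already follows.

**Features for lists.** For $l\ge2$, let $r_l(x,y)=f^l(u_l(y)+w_lu_l(x))$. By (9), every $r_l(x,\cdot)$ is within $\epsilon$ of $\Phi_l$, and every $r_l(\cdot,y)$ is within $\epsilon$ of $\Phi_{l-1}$. Take a spanner $(y_i,\phi_i)$ of $\Phi_l$. Then

$$\Big|r_l(x,y)-\sum_ir_l(x,y_i)\phi_i(y)\Big|\le(1+D)\epsilon .$$

Replacing each $r_l(\cdot,y_i)$ by its approximant shows that $r_l$ is within $(1+2D)\epsilon$ of $\Phi_{l-1}\otimes\Phi_l$. The reward at position $1$ is within $\epsilon$ of $\Phi_1$. Hence $\mu$ is uniformly within $3LD\epsilon$ of a known space of dimension at most $LD^2$.

**Regret.** Divide the rewards by $CL$, so that the means have range at most one and the noise is $1$-subgaussian. There are at most $(3T)^{dL}$ lists. Phased elimination therefore incurs regret at most

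$$CL\sqrt{LD^2\,T\,dL\log(3T)}+CL^{3/2}D^2\,\epsilon\,T\log T\le(2dL)^C\sqrt T\log^4T .$$

The failure event adds at most $CL$. Adding the cost of exploration completes the proof. ∎
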